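# Scheduling Parallelizable Jobs of Known Size Within a log log Factor of Optimal at Every Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallelizable job runs faster on more servers, usually with diminishing returns. We consider $k$ divisible servers and a Poisson stream of such jobs at load $\rho<1$. Each job reveals on arrival its size and its speedup function, which is concave, nondecreasing, and linear up to one server. Their joint distribution is arbitrary, and the scheduler knows it and the arrival rate.

We give an explicit lower bound on the mean response time of every online policy, and a randomized policy that comes within a factor $C\log\log\frac{16k}{1-\rho}$ of this bound. The constant $C$ is universal, though very large, and no limit is taken. When each job is perfectly parallelizable up to its own limit, the factor is $C\log\log\frac{16}{1-\rho}$. For such jobs we also find the worst-case gap between the optimum and the sum of the two classical lower bounds, one fast server and unlimited servers. The gap is a factor $\Theta\big(\sqrt{\log(1/(1-\rho))}\big)$ as $\rho\to1$. It is the cost of keeping unfinished jobs in reserve against lulls in the arrivals.

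## 1 Introduction

Databases, training clusters and data centers share a fixed set of servers among jobs that differ in size and in how well they parallelize. A scheduler for such a system has three competing goals. It should finish short jobs first, avoid inefficient allocations, and keep enough parallelizable work on hand to occupy its servers later.

Berg, Moseley, Wang and Harchol-Balter [1] studied the first and third goals for exponential job classes that parallelize perfectly up to a limit. They showed that deferring parallelizable work is asymptotically optimal in light scaling regimes, and that favoring short jobs is asymptotically optimal in very heavy ones. They left open the loads in between, general size distributions, and sublinear speedups.

*This paper treats all three at once for jobs of known size, and determines the optimal mean response time up to a doubly logarithmic factor.*

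### 1.1 High-level problem statement

Each job has a size $S$ and a speedup function $s$. On $x$ servers, its remaining size falls at rate $s(x)$. Allocations may be fractional and may change at any time. A policy sees each job's size and speedup function on arrival, but does not see future arrivals. We seek a guarantee on mean response time that holds for every $k$, every stable load, and every distribution of jobs.

### 1.2 Prior Work

Exactly optimal policies are known for one speedup function with exponential sizes [2], for one power-law speedup function without arrivals [3], and for certain two-class systems [4]. Other optimality results are asymptotic. The closest, besides [1], is due to Li, Harchol-Balter and Berg [5]. They allow finitely many concave speedup functions and general sizes, and obtain optimal policies as $k\to\infty$ at fixed load. Our first step, choosing a fixed width for each job by relaxing the capacity constraint, comes from [5, 6].

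For jobs that use one server, Shortest-Remaining-Processing-Time (SRPT) and Gittins are optimal in heavy traffic under moment conditions [7, 8]. Their known additive gap to the single-server bound grows like $\log\frac1{1-\rho}$. We use the multiserver tagged-job argument of [7]. Wang and Grosof [9] sharpen the classical lower bounds for the M/G/k at moderate load. Xie, Scully, Righter and Grosof [10] obtain heavy-traffic optimality in generalized switches with bounded sizes, under pooling and independence assumptions. Like them, we group jobs by size and sometimes serve a group only when it has enough jobs.

Against adversarial arrivals, even jobs that use one server force a competitive ratio logarithmic in the range of sizes [11].

Logarithmic safety stocks are a known way to prevent idling in stochastic networks [12, 13], and our reserves build on that idea. The new question is which jobs the stock should consist of, and how many any policy needs, uniformly over all instances.

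### 1.3 The Trade-off

Suppose that almost all of the load comes from fully parallelizable jobs of size 1. Long single-server jobs supply about $2\sqrt k$ servers' worth of load, and one server's worth of capacity is spare. Both classical lower bounds permit $O(\sqrt k)$ jobs in the system.

Heuristically, the work arriving in one time unit falls short by $z\sqrt k$ with probability about $e^{-z^2/2}$. During such a *lull*, the servers must be fed by jobs already present. Each job supplies at most one unit of work, because it is either short or confined to one server. Only one server may idle on average, so the system must always be ready for $z\approx\sqrt{\log k}$. It therefore needs order $\sqrt{k\log k}$ jobs. Section 6 proves this.

A general instance has lulls of many lengths and probabilities, and different jobs suit different lulls. We show that these requirements, together with service times, essentially determine the optimum.

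### 1.4 Contributions

All results assume Poisson arrivals, known sizes and speedup functions, and a known arrival rate and job distribution.

- We give an explicit lower bound for all online policies, expressed through quantiles of the job distribution (Theorem 2).
- We construct a policy, RESERVE, that matches this bound within a factor $O(\log\log\frac{16k}{1-\rho})$ (Theorems 1 and 5). No moment of the size beyond the mean is needed.
- For the speedup functions of [1], we show that the optimum exceeds the sum of the classical bounds by at most a factor $O\big(\sqrt{\log\frac{16}{1-\rho}}\big)$. Two job classes attain this order (Theorem 12).

These results do not contain those of [1], which concern unknown sizes and give ratio $1+o(1)$ in their regimes.

## 2 Model

There are $k\ge1$ servers, and jobs arrive as a Poisson process of rate $\lambda>0$. Job *types* $(S,s)$ are i.i.d. Here $S>0$, and $s:[0,k]\to[0,\infty)$ is concave and nondecreasing, with $s(x)=x$ for $x\le1$. We assume $\rho=\lambda\mathbb E[S]/k<1$. Each type also carries an independent uniform label, used to break ties.

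A policy gives each job $j$ an allocation $x_j(t)\ge0$, with $\sum_jx_j(t)\le k$. It may randomize, but it may not use future arrivals. The system starts empty. Let $N(t)$ be the number of jobs present, and put
$$N^\pi=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[N(t)]\,dt,\qquad N^*=\inf_\pi N^\pi .$$
Following Little's law, the mean response time is $N^\pi/\lambda$, so we work with $N^\pi$.

An instance is *capped* if every speedup function has the form $\min(x,c)$, where $c\in[1,k]$ depends on the job. The classical lower bounds for a capped instance are $N_\infty=\lambda\mathbb E[S/c]$ and $N_1$, the mean number of jobs under SRPT on one server of speed $k$. SRPT is optimal for that server [14].

Throughout, $C$ denotes a universal constant that may change from line to line.

**Flow balance.** Give each job an integrable amount of work $W$ that is depleted in proportion to its size. If $N^\pi<\infty$, work is depleted at long-run expected rate $\lambda\mathbb E[W]$. Indeed, for any $r$, the expected unfinished work at time $t$ is at most $r\,\mathbb E[N(t)]+t\lambda\mathbb E[W;W>r]$. Also, for large $T$, the interval $[(1-\varepsilon)T,T]$ contains a time with $\mathbb E[N(t)]=O(1/\varepsilon)$. Taking $W=S$ gives $N^*\ge\rho$.

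### Widths

Fix a number $M\ge\rho$, which serves as a guess for $N^*$. Given $\kappa>0$, assign each job a *width* $c\in[1,k]$ that minimizes $(c+\kappa)/s(c)$. Its *work* $W=Sc/s(c)$ is the server time it needs at that width. Appendix A chooses $\kappa$ and a tie-breaking rule so that
$$\alpha:=k-\lambda\mathbb E[W]=\kappa M,\qquad \frac k\alpha\le\frac{k+1}{1-\rho}.\tag{1}$$
Let $F=\lambda\mathbb E[W/c]$. On $x$ servers, a job's work falls at rate $y(x)=s(x)c/s(c)$. By the choice of $c$,
$$y(x)(1+\kappa/c)\le x+\kappa\qquad(0\le x\le k).\tag{2}$$

### Scales

The *load* of a set $A$ of types is $\mathcal L(A)=\lambda\mathbb E[W;A]$. For a positive function $f$ of the type, define the upper quantile
$$Q(f,a)=\inf\{q:\mathcal L(f>q)\le a\}.$$
Let $\beta=e^{40}$ and $u_h=k\beta^{-h}$, and let $m$ be the largest integer with $u_m\ge\alpha$. When $m\ge2$, define for $h\ge1$
$$r_h=Q(W,u_h),\qquad w_h=\frac1{u_h}\int\min(W,r_h)\,d\mathcal L .$$
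Roughly, $w_h$ is the workload of a single server with spare capacity $u_h$ that ignores jobs larger than $r_h$. Since $\mathcal L(W\ge r_h)\ge u_h$ and $r_h$ is nondecreasing,
$$r_h\le w_h,\qquad w_{h+1}\ge\beta w_h.\tag{3}$$

### The benchmark

Let $h,p\ge1$ be integers with $h+p\le m$. The pair $(h,p)$ describes a lull with shortfall of order $pw_h$ and length of order $\tau_{h,p}=pw_h/u_h$.

In a rare lull a job can afford to run inefficiently. Put $\omega_p=\kappa m\beta^p$. Let $x_p$ be the largest $x\in[c,k]$ with $x-y(x)\le\min(y(x),\omega_p)$, and let $b_p=y(x_p)$. Define
$$q_{h,p}=Q\big(\min(W,b_p\tau_{h,p}),\,u_{h+p}\big),\qquad n_{h,p}=\max\Big(1,\frac{pw_h}{q_{h,p}}\Big),\qquad R_p=\sum_{h=1}^{m-p}n_{h,p}.$$
Thus $n_{h,p}$ counts the jobs needed to cover the lull, using the best types that arrive often enough to be replaced.

Call $M$ *admissible* if $F\le2M$ and $R_p\le500M$ for all $1\le p<m$. Let $\Psi$ be the infimum of the admissible $M\ge\rho$.

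In a capped instance, $W=S$, $b_p=c$ and $\alpha=k(1-\rho)$ for every $M$. In that case
$$\Psi=\max\{\rho,\ N_\infty/2,\ \max_pR_p/500\}.$$

**Theorem 1.** *For every instance, the policy RESERVE of Section 4, run with any admissible $M\le2\Psi$, satisfies*
$$\Psi\le N^*\le N^{\mathrm{RESERVE}}\le C\,\Psi\,\log\log\frac{16k}{1-\rho}.$$
*For capped instances, $16k$ can be replaced by $16$.*

## 3 A Lower Bound for All Policies

**Theorem 2.** *Every $M>N^*$ is admissible.*

We prove this through two lemmas. Lemma 3 shows that lulls are not too rare. Lemma 4 shows that a policy must be ready for each kind of lull at least half of the time. We then show that, for fixed $p$, the requirements of different scales $h$ add up.

**Lemma 3.** *With probability at least $400\beta^{-p}$, the work arriving in a given interval of length $16\tau_{h,p}$ falls short of its mean by at least $2pw_h$.*

*Proof.* Write $z=W/w_h$ and $\hat u=\int\min(1,z)\,d\mathcal L$. By (3),
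$$\min(W,r_h)\le\min(W,w_h)\le\min(W,r_h)+w_h\mathbf 1\{W>r_h\},$$
so $u_h\le\hat u\le2u_h$.

Let $\mathbb P'$ be the law under which the arrival intensity of each type is multiplied by $e^{-z}$ on the interval. Under $\mathbb P'$, the shortfall has mean
$$16\tau_{h,p}\int(1-e^{-z})\,d\mathcal L\ge8pw_h$$
and variance
$$16\tau_{h,p}w_h\int ze^{-z}\,d\mathcal L\le32pw_h^2.$$
By Cantelli's inequality, the event $D$ in the lemma has $\mathbb P'(D)\ge1/2$.

The relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is $16\tau_{h,p}\lambda\mathbb E[1-e^{-z}(1+z)]$. This is at most $16p$, because $1-e^{-z}(1+z)\le\frac z2\min(1,z)$. It is also at least $\mathbb P'(D)\log(1/\mathbb P(D))-\log2$. Hence $\mathbb P(D)\ge e^{-34p}\ge400\beta^{-p}$. ∎

Now fix a policy with $N^\pi<M$. Let $\theta$ be an independent uniform time in $[0,T]$. We take $T$ large enough that $\mathbb E[N(\theta)]\le M$ and the finitely many time-average estimates below hold.

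**Lemma 4.** *Let $h+p\le m$, $V=pw_h$ and $v=\min(W,b_p\tau_{h,p})$. Let $\mathcal E$ be a set of types with $\mathcal L(\mathcal E)\le u_{h+p}$, and suppose $\min(v,V)\le q$ outside $\mathcal E$. Let $Z$ be the sum of $\min(v,V)$ over the jobs present at time $\theta$ whose types are outside $\mathcal E$. Then*
$$V\le qM/m+32\,\mathbb E[Z].$$

*Proof.* Abbreviate $\tau=\tau_{h,p}$ and $\omega=\omega_p$. Define the *loss rate* of a job on $x$ servers as $e=x+\kappa-y(x)$. It is nonnegative by (2). We claim that
$$y(x)\le b_p(1+e/\omega)+e.\tag{4}$$
This is clear if $x\le x_p$. Otherwise, maximality of $x_p$ gives $x_p-b_p=\min(b_p,\omega)$, and concavity gives $x/y(x)\ge x_p/b_p$. Hence $e\ge y(x)\min(1,\omega/b_p)$, which implies (4).

The system's loss rate is $k+\kappa N-\sum_jy_j$. It equals the idle capacity plus the loss rates of all jobs. By flow balance and (1), its long-run mean is less than $2\alpha$.

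Consider the interval $(\theta,\theta+16\tau]$. Let $\Delta$ be the total loss in it, and let $\Delta'$ be the work done in it on types in $\mathcal E$. Since $\alpha\le u_{h+p}$ and $\tau u_{h+p}=V\beta^{-p}$,
$$\mathbb E[2\Delta+\Delta']\le81V\beta^{-p},\qquad \mathbb E\Big[\frac{\Delta}{\omega\tau}\Big]\le32\beta^{-p}\frac Mm .$$
By Markov's inequality, outside an event of probability $113\beta^{-p}$,
$$2\Delta+\Delta'\le V\quad\text{and}\quad\Delta/(\omega\tau)\le M/m.\tag{5}$$

Suppose that (5) holds and that the lull of Lemma 3 occurs in this interval. At least $16k\tau-\Delta$ work is done, and at most $16k\tau-2V$ work arrives. So at least $2V-\Delta-\Delta'$ work is done on the jobs counted in $Z$.

By (4), a job with total loss $\Delta_j$ contributes at most $v_j(16+\Delta_j/(\omega\tau))+\Delta_j$ of this work. If all the jobs counted in $Z$ have $v_j\le V$, summing and using (5) gives
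$$16Z\ge V-qM/m.\tag{6}$$
If one of them has $v_j>V$, then (6) is immediate.

Whether (6) holds is decided by time $\theta$, so it is independent of the lull. Therefore $400\beta^{-p}\,\mathbb P(\text{(6) fails})\le113\beta^{-p}$. Thus (6) holds with probability at least $1/2$, which proves the lemma. ∎

*Proof of Theorem 2.* Apply flow balance to the work $W(1+\kappa/c)$. By (2), $k-\alpha+\kappa F\le k+\kappa M$, so $F\le2M$. If $m\le1$ we are done.

First apply Lemma 4 with $p=1$, $\mathcal E=\{W>r_{h+1}\}$ and $q=w_h$. Using (3), we get
$$1\le\frac Mm+32\,\mathbb E\sum_j\min(1,W_j/w_h)\,\mathbf 1\{W_j\le w_{h+1}\},$$
where $j$ ranges over the jobs present at time $\theta$. Sum over $h<m$. By (3) each job contributes at most 3, so $m-1\le97M$.

Now fix $p$, and consider only indices $h$ with $n_{h,p}>1$. Lemma 4 with $q=q_{h,p}$ and $\mathcal E=\{v>q\}$ gives
$$n_{h,p}\le\frac Mm+32\,\mathbb E\sum_j a_{j,h}\mathbf 1\{a_{j,h}\le1\},\qquad a_{j,h}=\min\Big(\frac{W_j}{q_{h,p}},\ \frac{b_{p,j}\,n_{h,p}}{u_h}\Big).\tag{7}$$

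Call $h$ *dominant* if $n_{h,p}\ge2^{-|h-h'|}n_{h',p}$ for all such indices $h'$. Starting from any $h$ and repeatedly moving to an index that violates this inequality, we reach a dominant $h'$ with $n_{h,p}\le2^{-|h-h'|}n_{h',p}$. So the sum of $n_{h,p}$ is at most three times its sum over the dominant indices.

From one dominant index to the next, both $q_{h,p}=pw_h/n_{h,p}$ and $n_{h,p}/u_h$ grow by a factor of at least $\beta/2$. A job's terms in (7) therefore come from two geometrically spaced sequences, and only terms at most 1 are counted. They sum to at most 4. Hence the dominant indices sum to at most $129M$, and
$$R_p\le97M+3\cdot129M\le500M.\qquad∎$$

## 4 The RESERVE Policy

Fix an admissible $M$. For $m\ge10$, let $p_0=\lceil\log m\rceil$ and $\mathcal P=\{p_0,2p_0,4p_0,\dots\}\cap[1,m)$.

**Theorem 5.** *If $m<10$, then $N^{\mathrm{RESERVE}}\le CF$. Otherwise,*
$$N^{\mathrm{RESERVE}}\le C\Big((F+R_1)\log m+\sum_{p\in\mathcal P}R_p\Big).$$

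We define the policy here and analyze it in Section 5.

Most jobs are placed in *tiers* of geometrically decreasing load. Each tier passes a smoothed version of its fluctuations to the next, so no tier is offered much more than its usual number of servers. A small fraction of jobs is diverted to *reserves*. A reserve lends its capacity to a tier and falls behind schedule. It catches up on servers that the tier cannot fill.

A job never receives more servers than its width. We treat it as present until it has received server time equal to its work. By concavity it has really finished by then, and any remaining allocation is left idle.

### Light load

GREEDY takes jobs in increasing order of remaining work, with ties going to wider jobs. It gives each job its width, or whatever capacity remains.

**Lemma 6.** *Suppose GREEDY uses capacity $d$ to serve a Poisson substream of load $a<d$. Then its mean number of jobs is at most $(dF+a)/(d-a)$.*

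*Proof.* A job can overtake only narrower jobs, so the schedule is well defined. For each job, add up the remaining work of that job and of all jobs ahead of it. Let $\Pi$ be the total of these sums.

An arrival of work $W$ raises $\Pi$ by at most $(N+1)W$. Between arrivals, each job running below its width contributes $-d$ to the derivative of $\Pi$. A job spends at most $W/c$ time at full width. Therefore
$$0\le\mathbb E[\Pi(T)]\le(a-d)\int_0^T\mathbb E[N(t)]\,dt+(a+dF)T.\qquad∎$$

If $m<10$, RESERVE is GREEDY on all $k$ servers. Since $k-\alpha\le kF$, its mean number of jobs is at most $2kF/\alpha\le CF$. From now on $m\ge10$, so $\beta^{p_0}\ge m^{40}$.

### Reserves

Define $c_h$ by $1/c_h=Q(1/c,u_h)$. Since $F=\int c^{-1}d\mathcal L\ge\sum_{h\ge1}(u_h-u_{h+1})/c_h$,
$$\sum_{h\ge1}u_h/c_h\le2F.\tag{8}$$

There is a reserve $(h,p)$ for each $h\ge1$ and $p\in\mathcal P$ with $h+3p\le m$. Its eligible types are as follows.

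- If $q_{h,p}\ge r_h$, they are the types with $\min(W,b_p\tau_{h,p})\ge q_{h,p}$ and $W\le r_{h+p+1}$. Jobs sent to this reserve have their width changed to $x_p$ and their work to $Wx_p/b_p\in[W,2W]$.
- If $q_{h,p}<r_h$, they are the types with $r_h\le W\le r_{h+1}$ and $c\ge c_{h+1}$. Width and work are unchanged.

In both cases the eligible load is at least $u_{h+p}/2$. Each eligible arrival is sent to the reserve with a fixed probability, chosen so that the diverted load, before any change of work, is $u_{h+3p}$.

Each such probability is at most $2\beta^{-2p}$, and there are at most $m^2$ reserves. So the probabilities sum to less than $0.01$. Jobs not diverted are *main jobs*. The main stream and the reserve streams are independent Poisson streams.

In the first case $b_p\ge u_h/n_{h,p}$. The change of work therefore adds load at most
$$u_{h+3p}\,\omega_p\,n_{h,p}/u_h\le500\alpha m\beta^{-2p},$$
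where we used admissibility and (1). Over all reserves, the added load is at most $\alpha/4$.

Put $g_{h,p}=\lceil3\beta^2\max(n_{h,p},u_h/c_{h+1})\rceil$. Every job in reserve $(h,p)$ satisfies
$$\max(q_{h,p},r_h)\le\text{work}\le2r_{h+p+1},\qquad\text{width}\ge3u_{h-2}/g_{h,p}.\tag{9}$$

Let $a_{h,p}\in[u_{h+3p},2u_{h+3p}]$ be the reserve's load. The policy simulates a *virtual queue* for the reserve. When this queue has at least $g_{h,p}$ jobs, it serves the $g_{h,p}$ jobs of least remaining work at equal rates, with total rate $\frac{10}9a_{h,p}$. Otherwise it idles. Let $\sigma_{h,p}(t)$ be its total service rate. The virtual queues start independently in steady state, using dummy jobs (Lemma B).

We say that tier $h+2p$ *funds* reserve $(h,p)$. The reserves funded by a tier $j$ have total peak virtual rate at most $u_j$, and their jobs have work at most $2r_{j-1}$.

### Tiers

Using the labels, choose nested sets $J_h$ of the types of largest work, and nested sets $I_h$ of the types of smallest width, each of load exactly $u_h$. Let $U_h$ be the complement of $J_h\cup I_h$. Types in $U_h$ have $W\le r_h$ and $c\ge c_h$. Let $J_0$ contain all types, and set $U_0=\emptyset$ and $r_0=w_0=0$.

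A job is in *class* $i$ if $2^{i-1}<W\le2^i$. Fix $h\ge1$, write $u=u_{h-1}$, and consider the classes with $2^i\ge r_{h-1}$. Let $\ell_i$ be the load of main jobs of class $i$ with types in $U_h\cap J_{h-1}$. Then $0.9u\le\sum_i\ell_i\le u$.

The next lemma ends the tier at a class that leaves enough slack for every smaller class.

**Lemma 7.** *There is a class $i_h$ with $\ell_{i_h}>0$ and $\sum_{i\le i_h}\ell_i\ge u/2$ such that, for each class $i<i_h$ considered,*
$$u\,r_{h-1}+\sum_{i'\le i}\ell_{i'}2^{i'}\le20\,\delta_i2^i,\qquad\text{where }\delta_i=\sum_{i<i'\le i_h}\ell_{i'}.\tag{10}$$

*Proof.* Let $P_i=\sum_{i'\le i}\ell_{i'}$, and let $\gamma_i$ be the left side of (10) divided by $2^i$. Then $\sum_i\gamma_i\le4u$. The intervals $[P_i,P_i+\gamma_i/20]$ have total length at most $u/5$, so they miss some point $P\in[0.5u,0.8u]$. Let $i_h$ be the least $i$ with $P_i\ge P$. For $i<i_h$ we have $\delta_i\ge P-P_i\ge\gamma_i/20$. ∎

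Note that $r_{h-1}\le2^{i_h}\le2r_h$. Let $A_0=\emptyset$ and $A_h=U_h\cap\{W\le2^{i_h}\}$, so that $U_{h-1}\subseteq A_h\subseteq U_h$.

For $1\le h\le H:=m+3$, *tier $h$* consists of the main jobs with types in $A_h\setminus A_{h-1}$. Its load $L_h$ lies in $[u_{h-1}/2,\,2u_{h-2}]$. Its *upper* jobs are those in $J_{h-1}$. The rest are its *lower* jobs, and they have $W\le r_{h-1}$.

Main jobs outside $A_H$ have load at most $2u_{m+2}\le\alpha/8$. They are served by GREEDY on a dedicated capacity of $\alpha/4$.

### Regulators

For a Poisson stream, let $A[t_0,t_1]$ be the work arriving in $[t_0,t_1]$, and let $\tilde A[t_0,t_1]$ be this work minus its mean. The stream's *variance rate* is the variance of $A[0,1]$.

A *regulator* for the stream has an amplitude $\eta$ smaller than the stream's load. It is defined by
$$X(t)=\tilde A[0,t]-\int_0^t\zeta,\qquad\zeta(t)=\begin{cases}\eta&X(t)>0,\\-\eta&X(t)\le0.\end{cases}$$
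Since $X$ strictly decreases between arrivals, this is well defined.

Tier $h$ runs two regulators.

- The regulator $(X_h',\zeta_h')$ has amplitude $u_h/16$. Its stream consists of all earlier tiers, the lower jobs of tier $h$, and all reserves funded by tiers up to $h$. Its jumps are at most $2r_{h-1}$, and its variance rate is at most $4u_{h-1}w_{h-1}$. For $h=1$ the stream is empty, and we set $X_1'=\zeta_1'=0$.
- The regulator $(X_h'',\zeta_h'')$ has amplitude $\ell_{i_h}/(16\beta)$. Its stream consists of the upper jobs of tier $h$. Its jumps are at most $2^{i_h}$, and by (10) its variance rate is at most $11\ell_{i_h}2^{i_h}$.

Let $X_h=X_h'+X_h''$ and $\zeta_h=\zeta_h'+\zeta_h''$, with $X_0=\zeta_0=0$. Then $|\zeta_h|\le u_h/8$.

### Allocating the servers

Put $\epsilon=u_H/H$. Tier $h$ is offered capacity
$$z_h(t)=L_h+\zeta_h-\zeta_{h-1}+\sum_{\text{reserves funded by }h}(a-\sigma)+\sum_p\sigma_{h,p}+\epsilon.\tag{11}$$
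The bounds above give $0<z_h\le3u_{h-2}$. When we sum over $h$, the regulators telescope and the virtual rates cancel, so
$$\sum_hz_h\le(k-\alpha)+\alpha/4+2u_H\le k-\alpha/4 .$$
This leaves room for the GREEDY capacity.

Tier $h$ divides $z_h$ into $g_h=\lceil3u_{h-2}/c_h\rceil$ equal shares. It gives one share to each of its first $g_h$ jobs. Lower jobs precede upper jobs. Within each kind, smaller classes come first, and each class is served in order of arrival. A share never exceeds a job's width.

Unused shares are offered to the reserves $(h,p)$ in increasing order of $p$. A reserve replays its virtual schedule in order, $g_{h,p}$ jobs at a time. By (9), it can do so at any total rate up to $3u_{h-2}$. Service to dummy jobs is idled.

The *lag* $B_{h,p}$ is the virtual work done minus the work replayed, and it starts at zero. A reserve with positive lag takes all the capacity it is offered. A reserve with zero lag takes at most $\sigma_{h,p}$ and passes on the rest. This completes the definition of RESERVE.

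## 5 Analysis of RESERVE

Fix a tier $h$ and write $u=u_{h-1}$. Let $\Gamma_h$ be the sum of $g_{h',p}$ over the reserves funded by tier $h$. Put $\bar n_h=w_h/r_h$, with $\bar n_0=1$.

Lemma 8 shows that the tier's net input fluctuates little. Lemma 9 shows that the reserves supply it with a dependable surplus of capacity. Lemmas 10 and 11 turn these facts into bounds on numbers of jobs.

Let $V_h$ be the total work in the virtual queues funded by tier $h$. Define
$$Y=X_h-X_{h-1}-V_h,\qquad Y'=X_h'-X_{h-1}-V_h,\qquad f_p=\epsilon+\sum_{p'>p}\sigma_{h,p'}.$$
Write (11) as $z_h=L_h+\zeta_h''+\xi+f_0$. The process $\xi$ so defined satisfies $|\xi|\le u/5$. The definitions give
$$dY=dA_{\text{tier }h}-(z_h-f_0)\,dt,\qquad dY'=d\tilde A_{\text{lower}}-\xi\,dt.\tag{12}$$

**Lemma 8.** *Fix $t$. There is a random variable $\Xi\ge0$ with $\mathbb E[\Xi]\le C$ such that, simultaneously for all $\gamma>0$ and $t_0\le t\le t_1$,*
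$$Y(t_1)-Y(t_0-)-\gamma(t_1-t_0)\le Cr_{h-1}\Gamma_h+Cw\big(\Xi+\log(1+u/\gamma)\big),$$
*where $w=w_{h-1}+2^{i_h}$. The same holds for $Y'$ with $w=w_{h-1}$.*

*Proof.* For $h=1$ we have $Y'=0$, and there is nothing to prove about $Y'$. In all other cases, apply Lemma C to the regulators and Lemma B to the independent virtual queues. With $K=40r_{h-1}\Gamma_h$, Hölder's inequality gives
$$\sup_{t'}\mathbb E\exp\big((|Y(t')|-K)^+/w'\big)\le C$$
for $w'$ equal to a universal multiple of $w$. By (12), $Y$ jumps only upward and decreases at rate at most $u'=3u_{h-2}$.

Extend $Y$ as a constant to negative times. Set $\theta_j=t+jw'/u'$ for $j\in\mathbb Z$, and
$$\Xi=1+\log\sum_j(1+|j|)^{-2}\exp\big((|Y(\theta_j)|-K)^+/w'\big).$$
Jensen's inequality gives $\mathbb E[\Xi]\le C$. On $[\theta_j,\theta_{j+1}]$ we have $Y(\theta_j)-w'\le Y\le Y(\theta_{j+1})+w'$. Hence, for all $t'$,
$$|Y(t')|\le K+w'\Xi+2w'\log(2+u'|t'-t|/w').$$
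Subtract $\gamma|t'-t|$, maximize over $t'$, and apply the result at both endpoints. The proof for $Y'$ is identical. ∎

Let $\phi_p(t)$ be the infimum of the average of $f_p$ over intervals containing $t$.

**Lemma 9.** *For $p\in\mathcal P\cup\{0\}$, $\ \mathbb E\log(1+u/\phi_p(t))\le C\max(p,p_0)$.*

*Proof.* The maximal ergodic inequality [16] states that a nonnegative stationary process $O$ satisfies $\mathbb P(\sup_T\frac1T\int_0^TO>x)\le\mathbb E[O(0)]/x$.

Call a reserve *steady* if its virtual queue is busy for at least a tenth of every interval containing $t$. A virtual queue idles with probability $1/10$. Applying the maximal inequality on both sides of $t$ shows that a reserve is unsteady with probability at most $2/9<1/4$. These events are independent across reserves.

Let $P$ be the first term of $p_0,2p_0,4p_0,\dots$ above $p$ for which reserve $(h,P)$ is steady or does not exist. The terms double, while the probability of passing each one is below $1/4$. So $\mathbb E[P]\le4\max(p,p_0)$.

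If the reserve is steady, then $\phi_p(t)\ge u_{h+3P}/9$. If it does not exist, then $m<h+3P$ and $\phi_p(t)\ge\epsilon\ge u_{h+3P+3}/H$. In both cases $\log(1+u/\phi_p(t))\le CP$. ∎

**Lemma 10.** *The mean number of jobs that are in the reserves $(h,p)$, or are upper jobs of class $i_h$ in tier $h$, is at most*
$$C\Big(g_h+\Gamma_h+p_0\bar n_{h-1}+\sum_pg_{h,p}\Big).$$

*Proof.* Let $G_p$ be the unfinished work of tier $h$ plus $\sum_{p'\le p}B_{h,p'}$. If $G_p>g_h2^{i_h}$, then either every share is taken or one of these lags is positive. In both cases all of $z_h$ is used on this work, so $dG_p=dY-f_p\,dt$ by (12).

Look back from $t$ to the last time when $G_p\le g_h2^{i_h}$. Lemma 8 with $\gamma=\phi_p(t)$, followed by Lemma 9, gives
$$G_p(t)\le K'+Z_p,\qquad K'=g_h2^{i_h}+Cr_{h-1}\Gamma_h,\qquad\mathbb E[Z_p]\le C(w_{h-1}+2^{i_h})\max(p,p_0),\tag{13}$$
with $Z_p\ge0$.

At most $g_h$ upper jobs of class $i_h$ are partly served, since they are served in order of arrival. Their total number is thus at most $g_h+2G_0/2^{i_h}$. By (13), its mean is at most $C(g_h+\Gamma_h+p_0\bar n_{h-1})$.

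Next consider reserve $(h,p)$, and put $d_p=\max(q_{h,p},r_h)$. Its genuine jobs arrive with work at least $d_p$. A job's virtual remaining work drops below $d_p$ only while it is among the $g_{h,p}$ smallest. So at most $g_{h,p}$ genuine jobs are below $d_p$ at any time. Consequently, at most $g_{h,p}+B_{h,p}/d_p$ genuine jobs have finished in the virtual queue but not in the replay. The virtual queue itself holds at most $19g_{h,p}$ jobs on average, by Lemma B.

It remains to bound the lags. Stack them in increasing order of $p$, and charge the first $K'$ units at rate $1/r_h$. By (13), the rest of $B_{h,p}$ is at most $Z_p$. Hence
$$\sum_p\frac{B_{h,p}}{d_p}\le\frac{K'}{r_h}+\sum_p\frac{Z_p}{q_{h,p}}.$$
The first term is at most $C(g_h+\Gamma_h)$. Finally, $\mathbb E[Z_p]/q_{h,p}\le Cpw_h/q_{h,p}\le Cg_{h,p}$. ∎

**Lemma 11.** *The time-average mean number of all other jobs in tier $h$ is at most $Cp_0(g_h+\bar n_{h-1})+C\Gamma_h$.*

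*Proof.* Tag a class $i$ job that arrives at time $t$ and leaves at time $t_1$. By the Mecke formula [17], the other arrivals have their usual Poisson law.

Call a job *relevant* if its kind and class place it no later than the tagged job in the tier's priority order. Relevant jobs have work at most $2^i$. Let $t_0$ be the supremum of the times before $t$ at which fewer than $g_h$ relevant jobs are present.

Throughout $(t_0,t_1)$, either the tagged job holds a share, or all shares serve other relevant jobs. The total capacity offered at times of the first kind is at most $g_h2^i$. Thus, as in [7],
$$\int_{t_0}^{t_1}z_h\le2g_h2^i+A_{\text{relevant}}[t_0,t_1].\tag{14}$$

For a stream of variance rate $\nu$, the Pollaczek–Khinchine formula [15] states that $\mathbb E\sup_{T\ge0}(\tilde A[0,T]-\gamma T)=\nu/(2\gamma)$. Using it on both sides of $t$ gives
$$\mathbb E\sup_{t_0\le t\le t_1}\big(\tilde A[t_0,t_1]-\gamma(t_1-t_0)\big)\le\nu/\gamma.\tag{15}$$

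*Lower jobs.* The upper jobs have load at least $u/2$, so $z_h$ always exceeds the relevant load by at least $u/4$. The relevant variance rate is at most $Cu2^i$. By (14), and by (15) with $\gamma=u/8$, the mean response time is at most $Cg_h2^i/u$. Multiplying by arrival rates and summing over classes gives $Cg_h$ jobs.

*Upper jobs of class $i<i_h$.* The relevant load is $L_h-\delta_i$, and $|\zeta_h''|\le\delta_i/4$. Let $A_{\le i}$ count the upper jobs of classes at most $i$, and put $D=t_1-t_0$. By (12) and (14),
$$\Big(\frac{\delta_i}4+\phi_0(t)\Big)D\le2g_h2^i+\Big[\tilde A_{\le i}[t_0,t_1]-\frac{\delta_iD}4\Big]+\Big[Y'(t_1)-Y'(t_0-)-\frac{\delta_iD}4\Big].$$
Replace both brackets by their suprema over $t_0\le t\le t_1$. By (10) and (15), the first has mean at most $C2^i$. By Lemma 8, the second has mean at most $Cr_{h-1}\Gamma_h+Cw_{h-1}u/\delta_i$. Since (10) gives $r_{h-1}\le20\delta_i2^i/u$, the whole right side has mean at most
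$$C2^i\big(g_h+\bar n_{h-1}+\Gamma_h\delta_i/u\big).$$

The two suprema depend only on main jobs and on reserves funded by tiers up to $h$. The reserves $(h,p)$ are funded by later tiers, so the suprema are independent of $\phi_0(t)$. Class $i$ has arrival rate at most $2\ell_i/2^i$. Its mean number of jobs is therefore at most
$$C(g_h+\bar n_{h-1})\,\mathbb E\Big[\frac{\ell_i}{\delta_i+\phi_0(t)}\Big]+C\Gamma_h\frac{\ell_i}u,$$
averaged over $t$.

By (10), $\ell_i\le20\delta_i$. So for every $\phi>0$,
$$\sum_{i<i_h}\frac{\ell_i}{\delta_i+\phi}\le21\sum_{i<i_h}\frac{\ell_i}{\delta_i+\ell_i+\phi}\le21\log(1+u/\phi).$$
Lemma 9 completes the proof. ∎

*Proof of Theorem 5.* The case $m<10$ was settled after Lemma 6. Otherwise, that lemma shows that GREEDY holds at most $2F+1$ jobs on average. Each reserve is funded exactly once, so Lemmas 10 and 11 give
$$N^{\mathrm{RESERVE}}\le Cp_0\sum_{h=1}^H(g_h+\bar n_{h-1})+C\sum_{h,p}g_{h,p}+2F+1.$$
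By (8), $\sum_hg_h\le H+CF$, and $\sum_hg_{h,p}\le C(R_p+F)$ for each $p$.

To bound the $\bar n_h$, note that $u_{h+1}w_{h+1}\le u_hw_h+u_hr_{h+1}$. Thus $\bar n_{h+1}\le\beta(1+w_h/r_{h+1})\le2\beta\bar n_h$. For $h<m$ we also have $q_{h,1}\le r_{h+1}$, so $\bar n_{h+1}\le2\beta n_{h,1}$. Since $\bar n_1\le\beta$,
$$H\le\sum_{h=0}^{H-1}\bar n_h\le CR_1.\tag{16}$$
The theorem follows because $p_0$ and $|\mathcal P|$ are at most $C\log m$. ∎

*Proof of Theorem 1.* Theorem 2 gives $\Psi\le N^*$. For admissible $M$, Theorem 5 gives $N^{\mathrm{RESERVE}}\le CM\log(m+2)$. Finally, $m\le\log(k/\alpha)$. The ratio $k/\alpha$ is bounded in (1), and it equals $1/(1-\rho)$ in a capped instance. ∎

## 6 The Cost of the Trade-off

For capped instances, the bound $N_1$ ignores limits on parallelism, and the bound $N_\infty$ ignores competition between jobs. The next theorem measures how much more it can cost to face both. Let $\Lambda=\log\frac{16}{1-\rho}$.

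**Theorem 12.**

1. *Every capped instance satisfies*
$$N^*\le C\Big((N_1+N_\infty)\log\Lambda+\sqrt{\Lambda N_1N_\infty}\Big)\le C'\sqrt\Lambda\,(N_1+N_\infty),$$
*where $C$ and $C'$ are universal.*
2. *There are capped instances with two job classes, $k\to\infty$ and $k(1-\rho)=1$, for which $N^*=\Omega(\sqrt\Lambda)\,(N_1+N_\infty)$.*
3. *There are capped instances with $k\to\infty$ and parallelizability levels $1$ and $k$ only, for which $N^*=\Omega(k^{1/4})\,(N_1+N_\infty)$. In these instances $1-\rho=e^{-\Theta(\sqrt k)}$.*

### Proof of Claim 1

Here $F=N_\infty$, so by Theorem 5 we may assume $m\ge10$. Raising every parallelizability level to $k$ leaves $m$, $r_h$ and $w_h$ unchanged, and makes the optimum $N_1$. Theorem 2 and (16), applied to that instance, give $m\le\sum_{h\le m}\bar n_h\le CN_1$.

Let $0\le i<p$. The types with $W\ge r_{h+i}$ and $c\ge c_{h+i+1}$ have load at least $u_{h+i}-u_{h+i+1}>u_{h+p}$. Hence $q_{h,p}\ge\min(r_{h+i},\,c_{h+i+1}\tau_{h,p})$. By (3),
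$$n_{h,p}\le1+p\beta^{-i}\bar n_{h+i}+\beta^{i+1}\frac{u_{h+i+1}}{c_{h+i+1}}.$$
Summing over $h$ and using (8) gives $R_p\le C(N_1+p\beta^{-i}N_1+\beta^iN_\infty)$.

Clip $\sqrt{pN_1/N_\infty}$ to the interval $[1,p]$, and let $\beta^i$ be the largest power of $\beta$ not exceeding the result. Then
$$R_p\le C\big(N_1+N_\infty+\sqrt{pN_1N_\infty}\big).$$
Insert this into Theorem 5. The square-root terms form a geometric series over $p\in\mathcal P$, which proves the claim.

### Proof of Claims 2 and 3

Let $k=n^2$. Both families contain a class with size 1, level $k$ and load $k-2n$. All other jobs have level 1.

- For Claim 2, add one class of size $k$ and load $2n-1$. Then $\alpha=1$ and $\Lambda=\Theta(\log k)$.
- For Claim 3, add classes $i=0,\dots,n-1$ of size $n4^i$ and load $n2^{-i}$. Then $\alpha=n2^{1-n}$ and $\Lambda=\Theta(n)$.

In both families $N_\infty\le2n+1$.

To bound $N_1$, serve the classes by preemptive priority in order of size. A class of size $S$ then has mean response time $S/a^-+\nu/(2a^-a^+)$ [18]. Here $a^-$ and $a^+$ are the capacities left before and after subtracting the class's load, and $\nu$ is the variance rate of this class and all smaller ones.

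The unit-size class contributes at most $1+n/4$ jobs. The added class in Claim 2 contributes at most $n+1$. In Claim 3, class $i$ has arrival rate $8^{-i}$, $a^-=2a^+=n2^{1-i}$ and $\nu\le n^22^{i+1}$, so it contributes at most 1. Thus $N_1+N_\infty=O(\sqrt k)$ in both families.

For the lower bound, take $n$ large and let $h$ be the largest index with $u_h\ge\sqrt{k\Lambda}$. Then $h\ge1$, $r_h=1$ and $w_h=\Theta(\sqrt{k/\Lambda})$. Take $p=m-h$, which is $\Theta(\Lambda)$. Then $\tau_{h,p}=\Theta(1)$.

Every job has either size 1 or level 1, so $q_{h,p}\le\max(1,\tau_{h,p})=O(1)$. By Theorem 2,
$$N^*\ge n_{h,p}/500=\Omega(pw_h)=\Omega(\sqrt{k\Lambda}).\qquad∎$$

In these examples the class parameters vary with $k$, so they lie outside the scaling regimes of [1].

## 7 Conclusion

For Poisson jobs with known sizes and concave speedup functions, two costs determine the optimal mean response time up to a doubly logarithmic factor. One is service time at a suitably chosen width. The other is the number of jobs that must be held against lulls. The second cost quantifies the need to defer parallelizable work, and it can exceed both classical lower bounds by an unbounded factor.

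RESERVE is built for analysis, and its constants are far too large for practical use. We do not know whether $\Psi$ is always within a constant factor of $N^*$. Unknown job sizes also remain open. Theorem 2 applies to policies that do not see sizes, but RESERVE uses sizes in an essential way.

## Appendix A: Proof of Equation (1)

A width minimizes $W+\kappa S/s(c)$ over the compact set $[1,k]$. Let $L^-(\kappa)$ and $L^+(\kappa)$ be the values of $\lambda\mathbb E[W]$ when every job takes its smallest or its largest minimizer, respectively.

Comparing the optimality inequalities at two values of $\kappa$ shows that the work of a minimizer is nondecreasing in $\kappa$. Limits of minimizers are minimizers, $c/s(c)$ is nondecreasing, and $W\le kS$. By dominated convergence, $L^-$ is left-continuous and $L^+$ is right-continuous. Comparison with $c=1$ gives $L^+(\kappa)\le(1+\kappa)\rho k$.

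Hence $\kappa=\sup\{\kappa':L^-(\kappa')+\kappa'M\le k\}$ is positive and finite, and
$$L^-(\kappa)\le k-\kappa M\le L^+(\kappa).$$
Choosing between the two extreme minimizers with a suitably biased coin gives $\alpha=\kappa M$.

Finally, $M\ge\rho$ gives $\kappa\rho\le\alpha$. So $k-\alpha\le(1+\kappa)\rho k\le\rho k+\alpha k$, which is the inequality in (1).

## Appendix B: The Virtual Queues

**Lemma B.** *Consider a virtual queue with load $a$ and job work at most $r$, which serves $g$ jobs at a time at total rate $d=10a/9$. It has a stationary version in which the mean number of jobs is at most $10g+9$, the probability of idling is $1/10$, and the work $V$ satisfies $\mathbb E[e^{V/(20r)}]\le e^g$.*

*Proof.* Start the queue empty, and use the potential $\Pi$ from Lemma 6. Between arrivals, its derivative is at most $-d(N-g)$. Arrivals raise it at mean rate at most $a(N+1)$. So over every horizon, the time average of $\mathbb E[N]$ is at most $10g+9$.

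The queue works at rate $d$ whenever $V>gr$. Thus $V$ is stochastically at most $gr+\hat V$, where $\hat V$ is the stationary work of an M/G/1 queue at load $0.9$. The variable $\hat V$ is a sum of terms at most $r$, and the number of terms equals $j$ with probability $0.1\cdot0.9^j$ [15]. Hence
$$\mathbb E[e^{V/(20r)}]\le e^{g/20}\frac{0.1}{1-0.9e^{1/20}}\le e^g .$$

Represent a state by its decreasing list of remaining works, padded with zeros. The states with at most $n$ jobs form a compact set. On this set, for fixed arrivals, the state at any later time depends continuously on the initial state. To see this, note that between arrivals the $j$th smallest job starts when the $(j-g)$th finishes, and service stops when $g-1$ jobs remain. These times are continuous in the remaining works, including at zero.

The bound on $\mathbb E[N]$ makes the time-averaged laws tight on these compact sets. By the Krylov–Bogolyubov argument, any limit point is stationary. It inherits both bounds by Fatou's lemma. In stationarity the mean service rate is $a$, so the queue idles with probability $1/10$. ∎

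## Appendix C: A Tail Bound for Regulators

**Lemma C.** *Suppose a regulator has amplitude $\eta$, and its stream has jumps at most $w$ and variance rate at most $\eta w$. Then $\mathbb P(|X(t)|>w+x)\le2e^{-x/w}$ for all $t,x\ge0$.*

*Proof.* The process $X$ enters $(0,\infty)$ at height at most $w$, and it enters $(-\infty,0]$ at $0$. Looking back to the last entry gives
$$|X(t)|\le w+\max_{\pm}\ \sup_{t_0\le t}\big(\pm\tilde A[t_0,t]-\eta(t-t_0)\big).$$
Since $e^z-1-z\le z^2$ for $|z|\le1$, both processes $\exp\big((\pm\tilde A[t-T,t]-\eta T)/w\big)$ are supermartingales in $T$. The maximal inequality for nonnegative supermartingales bounds each of the two tails by $e^{-x/w}$. ∎

In Section 4, this lemma applies to $X_h'$ with $w=64\beta w_{h-1}$, and to $X_h''$ with $w=176\beta\,2^{i_h}$.
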